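# Accelerated Convergence of Multi-Layer Network Utility Maximization With Finite Inner Loops

Claude

*Autonomous unpublished manuscript*

***Abstract*— The multi-layer network utility maximization algorithm (ML-NUM) of Karakoç, Scaglione, Nedić and Reisslein shares one resource over a tree with $L$ layers. Its known linear rate assumes that every inner loop has converged, and gives $\mathcal O(\kappa\log(1/\epsilon))$ top-layer iterations for a condition number $\kappa$. We analyze the same updates, including their projections, with finite inner loops. We assume fixed utilities and aggregate demands that are Lipschitz and move at least linearly away from the optimum. For $L\ge4$ we also need a condition on the projection intervals, which holds when all prices share one interval. If the lowest prices are updated $k$ times per top-layer iteration and all other variables once, suitable constant step sizes reach accuracy $\epsilon$ in $\mathcal O(L(\sqrt\kappa+\kappa/k)\log(1/\epsilon))$ top-layer iterations. For this schedule and $\kappa\ge64$, no constant step sizes achieve a better worst-case order. For arbitrary inner-loop lengths we prove the bound $\mathcal O(L^2\kappa\log(1/\epsilon))$, which answers a question left open by those authors.**

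***Index Terms*— Convergence rate, hierarchical decomposition, local iterations, network utility maximization.**

## I. Introduction

Network utility maximization (NUM) allocates a shared resource by exchanging prices and demands [2], [3]. Karakoç *et al.* [1] adapted this approach to networks in which several layers of distributors separate the users from the central controller. In their ML-NUM algorithm, each distributor adjusts a local price to balance its own market, and adjusts its budget according to the difference between that price and its parent's. Lower layers iterate more often, since their messages are cheaper.

The main convergence result for ML-NUM [1, Thm. 2] treats one layer at a time. It gives a linear rate when the layers above are frozen and the loops below have converged. For finite loops, [1, Sec. IV] gives convergence to a neighborhood of the optimum. A rigorous proof of exact convergence, with a rate, is posed as an open problem in [1, Sec. IV-C].

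Later hierarchical methods use different updates. Zhang and Jaillet [4] obtain sublinear rates for a multi-timescale primal-dual method with extrapolation. Nguyen *et al.* [5] prove linear convergence of an ADMM on trees, with strongly convex costs at every level and a rate given by a semidefinite program. In federated learning, local steps are known to reduce the number of communication rounds from order $\kappa$ to order $\sqrt\kappa$, using random loop lengths [6] or inexact proximal steps in an accelerated method [7].

ML-NUM uses no randomization, extrapolation or augmentation. It is a projected alternating gradient descent-ascent method. Such methods have global linear rates on strongly convex-strongly concave problems [8], and their averages converge at rate $\mathcal O(1/t)$ in unconstrained bilinear games [9] and in matrix games [10]. These results do not cover ML-NUM, whose Lagrangian is curved in the lowest prices and linear in every other variable.

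### A. Contributions

Under the assumptions of Sec. III, we prove three results.

First, with $k$ updates of the lowest prices per top-layer iteration and one update of everything else, ML-NUM converges globally in $\mathcal O(L(\sqrt\kappa+\kappa/k)\log(1/\epsilon))$ top-layer iterations. For three layers and $k\ge\sqrt\kappa$, this replaces the factor $\kappa$ of [1, Thm. 2] by $\sqrt\kappa$. Finite inner loops thus have a better worst-case order than exact ones.

Second, with smaller step sizes, ML-NUM converges linearly for all inner-loop lengths.

Third, the first bound is tight in $L$, $\kappa$ and $k$ among constant step sizes (Sec. IV).

The proofs borrow several ideas. The energy function is the usual invariant of alternating updates [9]. Comparing a trajectory with its time shifts is the idea behind Zames–Falb multipliers [11]. Our depth-dependent step sizes resemble the graded meshes of [12], and the cross term used with them is standard in hypocoercivity [13]. The passage from square summability to exponential decay follows Datko [14]. The main new tool is Lemma 2. Projections and repeated local steps can increase the energy, and this lemma controls the total increase at a step scale that does not shrink with $\kappa$ or $L$.

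## II. Problem Formulation

As in [1], $N$ users with utilities $U_s$ and intervals $\mathcal I_s=[m_s,M_s]$ share one resource:

$$\max_{x_s\in\mathcal I_s}\ \sum_{s=1}^N U_s(x_s)\quad\text{s.t.}\quad\sum_{s=1}^N x_s\le R_{\rm tot}.\tag{1}$$

The users form layer 1 of a tree with $L\ge3$ layers. The nodes of layer 2 are called *operators*, and layer $L$ is the root. Every node $v$ above layer 1 has a budget $y_v$, to be divided among its children, and a price $p_v$, which is the multiplier of that constraint. The budget of the root is fixed at $R_{\rm tot}$.

Operator $o$ serves a set $\mathcal S^o$ of users. Its demand is the nonincreasing function

$$d_o(p)=\sum_{s\in\mathcal S^o}x_s(p),\qquad x_s(p)=\arg\max_{x\in\mathcal I_s}\{U_s(x)-px\}.\tag{2}$$

Each operator has a compact price interval $P_o$ and the budget interval $Y_o=d_o(P_o)$. At a higher node, $P_v=[\underline p_v,\overline p_v]$ is the intersection of the children's price intervals, and $Y_v=[\underline y_v,\overline y_v]$ is the sum of their budget intervals. The intervals of [1] correspond to $P_o=[\min_{s\in\mathcal S^o}\dot U_s(M_s),\max_{s\in\mathcal S^o}\dot U_s(m_s)]$.

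## III. Distributed Algorithm and Its Convergence

Fix a number $\kappa\ge1$ and weights $\omega_o>0$. Let $\omega_v$ be the total weight of the operators in the subtree of $v$. Our assumptions are as follows.

**b.1)** The utilities are continuous and strictly concave. Some price $p^*\ge0$ lies in every $P_o$ and satisfies $\sum_o d_o(p^*)=R_{\rm tot}$.

The allocations $x_s(p^*)$ then solve (1). We write $y_v^*$ for their sum over the subtree of $v$.

**b.2)** For every operator,

$$\begin{aligned}|d_o(p)-d_o(p')|&\le\omega_o\sqrt\kappa\,|p-p'|,&&p,p'\in\mathbb R,\\ |d_o(p)-d_o(p^*)|&\ge\omega_o|p-p^*|/\sqrt\kappa,&&p\in P_o.\end{aligned}\tag{3}$$

**b.3)** For every node $v$ in layers $3,\dots,L-1$,

$$y_v^*-\underline y_v\le\omega_v\sqrt\kappa\,(\overline p_v-p^*),\qquad \overline y_v-y_v^*\le\omega_v\sqrt\kappa\,(p^*-\underline p_v).\tag{4}$$

The proof of [1, Thm. 2] uses the slope bounds $\beta_o^{(1)}\le-\dot d_o\le\alpha_o^{(1)}$ on $P_o$ [1, (77)]. These imply **b.2** with

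$$\omega_o=\sqrt{\alpha_o^{(1)}\beta_o^{(1)}},\qquad \kappa=\max_o\frac{\alpha_o^{(1)}}{\beta_o^{(1)}}\le\frac{\alpha^{(2)}}{\beta^{(2)}},$$

where the last ratio is the top-layer condition number of [1]. Assumption **b.2** also allows the demand to be flat away from $p^*$.

Assumption **b.3** is vacuous for $L=3$. It follows from **b.2** when all $P_o$ coincide, which can always be arranged by replacing them with their intersection. If $p^*$ is interior to every $P_o$, it also holds for the original intervals after increasing $\kappa$.

### A. The L-Layer Algorithm

The ML-NUM updates are

$$p_v\leftarrow\Big[p_v+\gamma_v\Big(\sum_{v'\text{ child of }v}y_{v'}-y_v\Big)\Big]_{P_v},\tag{5}$$

$$y_v\leftarrow\big[y_v+\gamma_v'\,(p_v-p_{\operatorname{parent}(v)})\big]_{Y_v},\tag{6}$$

where brackets denote projection. At an operator, the sum in (5) is $d_v(p_v)$. All variables start in their intervals.

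We arrange the variables in $n=2L-3$ *levels*. The prices of layer $\ell$ form level $2\ell-3$, and the budgets of layer $\ell<L$ form level $2\ell-2$. In the *nested schedule* $(k_1,\dots,k_{n-1})$, level $i$ is updated $k_i$ times before each update of level $i+1$, always with the latest values. A *round* is one top-layer iteration, and it contains $K_i=k_i\cdots k_{n-1}$ updates of level $i$. For $L=3$, the pair $(k_1,k_2)$ is the pair $(k,k')$ of [1].

For a variable at level $i$, we use the step sizes

$$\gamma_v=\frac{\eta_i}{K_i\,\omega_v},\qquad\gamma_v'=\frac{\eta_i\,\omega_v}{K_i},\qquad \eta_1=2h,\qquad\eta_i=h\sqrt{\frac{n+1-i}{n}}\quad(i\ge2),\tag{7}$$

with $h>0$ specified below. The error vector $z$ has a coordinate $p_v-p^*$ for each price and a coordinate $(y_v-y_v^*)/\omega_v$ for each variable budget. Let $z^{(i)}$ be its level-$i$ part, and put

$$\|z\|^2=\sum_{i=1}^n\frac1{\eta_i}\sum_{v}\omega_v\,z^{(i)}(v)^2.\tag{8}$$

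We write $z_t$ for the error after $t$ rounds.

### B. Convergence Rates

There are absolute constants $c,C>0$ for which the following two theorems hold.

*Theorem 1:* Let **b.1**–**b.3** hold and let $k\ge1$. Use the nested schedule $(k,1,\dots,1)$ and the step sizes (7) with $h=c\min\{1,k/\sqrt\kappa\}$. Then, for all $t\ge0$,

$$\|z_t\|\le C\exp\left(-\frac{t}{CL(\sqrt\kappa+\kappa/k)}\right)\|z_0\|.\tag{9}$$

*Theorem 2:* Let **b.1**–**b.3** hold. Use any nested schedule and the step sizes (7) with $h=c/(n\sqrt\kappa)$. Then, for all $t\ge0$,

$$\|z_t\|\le C\exp\left(-\frac{t}{CL^2\kappa}\right)\|z_0\|.\tag{10}$$

The bound remains valid if the updates of a round are made in any order, and if each update reads any values that the adjacent levels have held during that round.

*Proof:* See Appendices A–D. ∎

*Corollary 1:* In both theorems, the allocations $x_s=x_s(p_o)$ after round $t$ satisfy

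$$\Big|\sum_sx_s-R_{\rm tot}\Big|\le\sum_s|x_s-x_s(p^*)|\le\sqrt{2h\kappa\,\omega_{\rm root}}\ \|z_t\|.$$

*Proof:* The errors of the users of one operator have a common sign, so the middle term equals $\sum_o|d_o(p_o)-d_o(p^*)|$. Now apply (3) and the Cauchy–Schwarz inequality. ∎

For $L=3$, the bound of [1, Thm. 2] amounts to $\mathcal O((\alpha^{(2)}/\beta^{(2)})\log(1/\epsilon))$ rounds, each with two nested loops run to convergence. Theorem 2 attains at least this order for every finite $k,k'$. Theorem 1, with $k=\lceil\sqrt\kappa\rceil$ and $k'=1$, needs only $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ rounds and a total of $\mathcal O(\kappa\log(1/\epsilon))$ exchanges with each user.

For general $L$, both counts from Theorem 1 acquire a factor $L$, which does not appear in the exact-loop analysis. The next section shows that it is unavoidable for this schedule.

## IV. Lower Bounds on the Convergence Rate

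Consider a tree with one node per layer, with $\mathcal I_1=[0,2]$, $R_{\rm tot}=1$, and

$$U_1(x)=\frac{2x}{\beta}-\frac{(x-1)^2}{2a},\qquad 0<\beta\le a\le\alpha.$$

With the intervals of [1], assumptions **b.1**–**b.3** hold for $\kappa=\alpha/\beta$ and $\omega_o=\sqrt{\alpha\beta}$.

Fix arbitrary positive constant step sizes. They may depend on $\alpha$, $\beta$, $L$ and the schedule, but not on $a$. Near the optimum the projections are inactive, and a round is a linear map $M(a)$. Let $\rho$ be the supremum of its spectral radius over $a\in[\beta,\alpha]$.

*Theorem 3:*

a) For every nested schedule, $\rho^{\,n}\ge\left(\frac{\kappa-1}{\kappa+1}\right)^{K_1}$.

b) For the schedule $(k,1,\dots,1)$ and $\kappa\ge64$, $\rho^{\,n-1}\ge1-4/\sqrt\kappa$.

In the setting of b), a bound $\|z_t\|\le C'e^{-t/\tau}\|z_0\|$ for all these instances therefore requires

$$\tau\ge\max\left\{\frac{n\kappa}{3k},\ \frac{(n-1)\sqrt\kappa}{8}\right\},\tag{11}$$

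which matches (9). By a), the order $L\kappa\log(1/\epsilon)$ of user exchanges attained at $k=\lceil\sqrt\kappa\rceil$ is also optimal among all nested schedules.

*Proof:* a) Let $\gamma$ be the level-1 step size. A level-1 update has determinant $1-\gamma a$, and every other update has determinant 1. Hence $\rho^n\ge|1-\gamma a|^{K_1}$. For $a=\alpha$ or $a=\beta$, we have $|1-\gamma a|\ge(\kappa-1)/(\kappa+1)$.

b) We may assume $\rho<1$. Put $\varepsilon=1-\rho^{n-1}$. In this proof, $\zeta_i$ is the unscaled error at level $i$, and $\eta_2,\dots,\eta_n$ are the given step sizes. With $\zeta_{n+1}=0$, a round is

$$\zeta_1^+=b\zeta_1-\sigma\zeta_2,\qquad\zeta_i^+=\zeta_i+\eta_i(\zeta_{i-1}^+-\zeta_{i+1})\quad(i\ge2),$$

where $b=b(a)=(1-\gamma a)^k$ and $\sigma=\sigma(a)=(1-b)/a$. Since $|b|\le\rho^n\le1-\varepsilon$, we have $\gamma\alpha<2$ and $\sigma(\beta)\ge\varepsilon/\beta$.

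With $\eta_1=2\sigma/(1+b)\ge\sigma$, the first equation reads

$$(\zeta_1^+-\zeta_1)/\eta_1=-\zeta_2-\tfrac a2(\zeta_1^++\zeta_1).$$

Multiply each increment by $(\zeta_i^++\zeta_i)/\eta_i$ and sum over $i$. This shows that the form $\sum_i\zeta_i^2/\eta_i-\sum_i\zeta_i\zeta_{i+1}$ decreases by $\frac a2(\zeta_1^++\zeta_1)^2$ in a round. All trajectories of $M(a)$ tend to zero, so the form is nonnegative. Its restriction to $(\zeta_1,\zeta_2)$ gives $\eta_1\eta_2\le4$. Taking $a=\beta$, we obtain $\eta_2\le4\beta/\varepsilon$.

Suppose that $\gamma\alpha\le1$ and $b(\alpha)>1/4$. Bernoulli's inequality gives $b(\beta)\ge4^{-1/\kappa}$, so $\varepsilon\le2/\kappa$ and we are done.

Otherwise, take $a=\min\{\alpha,1/\gamma\}>\alpha/2$. Then $0\le b\le1/4$ and $\sigma\eta_2\le8/(\kappa\varepsilon)$. If $\sigma\eta_2>1/4$, then $\varepsilon<32/\kappa\le4/\sqrt\kappa$. It remains to treat $\sigma\eta_2\le1/4$.

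The polynomial $\det(xI-M(a))$ is a tridiagonal determinant with diagonal $(x-b,x-1,\dots,x-1)$, superdiagonal $(\sigma,\eta_2,\dots,\eta_{n-1})$ and subdiagonal $-x(\eta_2,\dots,\eta_n)$. Define

$$R_{n+1}=1,\qquad R_n=1-x,\qquad R_i=(1-x)R_{i+1}+x\eta_i\eta_{i+1}R_{i+2}\quad(2\le i<n).$$

Since $n$ is odd, expansion gives

$$\det(xI-M(a))=R_2(x)\,\big(x\psi(x)-b\big),\qquad\psi=1-\sigma\eta_2R_3/R_2.$$

Here $R_2(0)=1$. On $[0,1/2]$ we have $0<R_3\le2R_2$, so $\psi\ge1-2\sigma\eta_2\ge1/2$. Thus there is an eigenvalue $x_0\in[0,1/2]$ with $x_0\psi(x_0)=b$.

The product of the other $n-1$ eigenvalues is $\psi(x_0)$. For $b>0$ this follows by dividing the determinant $b$ by $x_0$, and for $b=0$ by differentiating the polynomial at zero. Hence $\varepsilon\le2\sigma\eta_2\le16/(\kappa\varepsilon)$, that is, $\varepsilon\le4/\sqrt\kappa$. ∎

## V. Conclusion

Under **b.1**–**b.3** and with the step sizes (7), ML-NUM converges linearly to the exact optimum with inner loops of any length. When only the lowest prices are iterated, its best worst-case complexity is $\Theta(L(\sqrt\kappa+\kappa/k)\log(1/\epsilon))$ rounds for $\kappa\ge64$.

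The results have three limitations. The constants $c$ and $C$ are absolute, but we have not evaluated them, and the proof would give conservative values. The lower bound concerns the updates (5)–(6) with constant step sizes, so it does not apply to other protocols, such as bisection on a global price. Finally, we do not claim that Theorem 2 is tight for general schedules.

## Appendix

Below, $C$ denotes absolute constants that may change between occurrences. The constant $c$, and hence $h\le c$, is taken small enough to meet finitely many absolute conditions. Absolute values of vectors and inequalities between vectors are coordinatewise. For a sequence $z$, put $Dz_t=z_{t+1}-z_t$ and $\bar z_t=(z_t+z_{t+1})/2$.

### A. Error Dynamics

Regard $z^{(i)}$ as a function on the operators that is constant on the subtree of each level-$i$ node. Put $\langle a,b\rangle=\sum_o\omega_oa(o)b(o)$, with norm $\|\cdot\|_\omega$. Let $E_i$ take the weighted mean over each level-$i$ subtree. The norm (8) comes from the inner product $(z,\tilde z)=\sum_i\eta_i^{-1}\langle z^{(i)},\tilde z^{(i)}\rangle$. With $z^{(0)}=z^{(n+1)}=0$, the operators

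$$(Az)^{(i)}=\eta_iE_iz^{(i-1)},\qquad(A^*z)^{(i)}=\eta_iz^{(i+1)}$$

are adjoint, have nonnegative entries, and have norm at most $2h$.

In both theorems $2h\sqrt\kappa\le K_1$, so the map $p\mapsto p+\gamma_o(d_o(p)-y_o)$ is nondecreasing. For $y_o\in d_o(P_o)$, it neither raises $\overline p_o$ nor lowers $\underline p_o$. Hence the level-1 projection is never active.

For each coordinate, define a map $\Psi(z,u)$ as follows. At levels $i\ge2$, it is the projection of $z+u$ onto the interval of that error coordinate. At level 1, it is the result of $K_1$ steps

$$\zeta\leftarrow\zeta+\frac{u-\varphi_o(\zeta)}{K_1},\qquad\varphi_o(\zeta)=\frac{2h}{\omega_o}\big(d_o(p^*)-d_o(p^*+\zeta)\big),$$

started at $z$. In both cases $\Psi$ is nondecreasing and 1-Lipschitz in each argument, and $\Psi(0,0)=0$. A round of Theorem 1 is the case $f_t=0$ of

$$z_{t+1}=\Psi(z_t,u_t),\qquad u_t=Az_{t+1}-A^*z_t+f_t.\tag{12}$$

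*Lemma 1:* Every round of Theorem 2 satisfies (12) with $\|f_t\|\le12h\|Dz_t\|$.

*Proof:* Let $\Delta$ record the largest distance of each coordinate from its initial value during the round. Put $u^0=Az_{t+1}-A^*z_t$ and $e=2A\Delta+A^*\Delta$. Each update at level $i$ uses an input $u'/K_i$ with $|u'-u^0|\le e$.

With a constant input $u/K_i$, the $K_i$ updates produce $\Psi(z_t,u)$. By monotonicity and continuity, $z_{t+1}=\Psi(z_t,u^0+f_t)$ for some $|f_t|\le e$.

The run with this constant input moves monotonically from $z_t$ to $z_{t+1}$, and it stays within $2e$ of the actual run. Hence $\Delta\le|Dz_t|+2e$ and $\|e\|\le6h\|Dz_t\|+12h\|e\|$. The claim follows for $h\le1/24$. ∎

We call $r_t=u_t-Dz_t$ the *friction*. The energy $\mathcal E(z)=\|z\|^2-(z,Az)$ is at least $\frac12\|z\|^2$. Pairing $Dz_t=Az_{t+1}-A^*z_t+f_t-r_t$ with $2\bar z_t$ gives

$$\mathcal E(z_{t+1})-\mathcal E(z_t)=2(f_t-r_t,\bar z_t).\tag{13}$$

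Now fix one coordinate. Put $w_t=\varphi_o(z_t)$ at level 1 and $w_t=r_{t-1}$ at the other levels, and let $\delta_t=u_t-w_t$. These sequences have two properties:

**P1)** If $z_t<z_j$, then $w_t\le w_j$.

**P2)** $Dz_t=b_t\delta_t$ and $u_t-w_{t+1}=a_t\delta_t$ for some $0\le a_t\le b_t\le1$.

At level 1, P1 holds because $\varphi_o$ is nondecreasing. Each step multiplies $u_t-\varphi_o(\zeta)$ by a number in $[0,1]$. The mean of the first $K_1$ values of this quantity is $Dz_t$, and its next value is $u_t-w_{t+1}$. This gives P2.

At the other levels, $w_t$ lies in the normal cone of the interval at $z_t$, which gives P1. The points $z_t$ and $z_{t+1}$ are the projections of $z_t+w_t$ and $z_t+u_t$, which gives P2 with $a_t=b_t$.

### B. A Scalar Inequality

The product $r_t\bar z_t$ in (13) can be negative. The next lemma bounds the sum of its absolute values by signed sums that (13) can evaluate. Let $Z_t=\operatorname{diam}\{0,z_t,z_{t+1}\}$, and let $\|\cdot\|_2$ be the $\ell^2$ norm in time.

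*Lemma 2:* There are a probability distribution $\pi$ on $\mathbb Z$, a convolution operator $H$ of norm at most 1, and constants $C_1,C_2>0$ with the following property. All finitely supported real sequences $z,u,w$ satisfying P1 and P2 obey

$$\sum_t|r_t|Z_t+\|Hz\|_2^2\le C_1\Lambda+C_2\|Hu\|_2^2,\tag{14}$$

where $r=u-Dz$ and

$$\Lambda=\sum_tr_t\bar z_t+\sum_{t,j}\pi_{t-j}(r_t-r_j)(\bar z_t-\bar z_j).$$

*Proof:* Let $Q=q^2$ and $J=q^3$ for a positive integer $q$. We fix $q$ at the end of Step 3, and until then $C$ does not depend on it. Take $\pi_l=\pi_0(1+|l|/J)^{-2}$, normalized to sum to 1. Then

$$\pi_0\ge\frac1{3J},\qquad\pi_{l+l'}\le4\pi_l\quad(|l'|\le J),\qquad\pi*\pi\le8\pi.$$

The last bound holds because, of two integers with sum $l$, one has modulus at least $|l|/2$.

Add an index $\infty$, which stands for a time far outside the supports. Put $\pi_{tj}=\pi_{t-j}$ and $\pi_{t\infty}=1$. Define

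$$X_{tj}=|r_t-r_j|,\qquad Z_{tj}=\operatorname{diam}\{z_t,z_{t+1},z_j,z_{j+1}\},\qquad\Gamma_{tj}=X_{tj}Z_{tj}.$$

With $t$ ranging over $\mathbb Z$ and $j$ over $\mathbb Z\cup\{\infty\}$, put

$$\hat X_t=\sum_j\pi_{tj}X_{tj},\qquad\hat Z_t=\sum_j\pi_{tj}Z_{tj},\qquad\Gamma=\sum_{t,j}\pi_{tj}\Gamma_{tj},\qquad V=\sum_t\hat X_t\hat Z_t.$$

These are finite, since $\hat X$ is summable and $Z_{tj}$ is bounded.

*Step 1: two times.* We claim that

$$\Gamma_{tj}\le2(r_t-r_j)(\bar z_t-\bar z_j)+2(|\delta_t|+|\delta_j|)\min\{X_{tj},Z_{tj}\}.\tag{15}$$

By P2, $r_t$ lies between $w_t$ and $w_{t+1}$, within $|\delta_t|$ of each. Also, the segment $I_t$ joining $z_t$ and $z_{t+1}$ has length at most $|\delta_t|$.

The claim is trivial if $r_t=r_j$, so by symmetry assume $r_t<r_j$. If $\max I_t\le\min I_j$, then $\bar z_j-\bar z_t\ge Z_{tj}/2$ and (15) holds.

Otherwise, $z_{j'}<z_{t'}$ for some $t'\in\{t,t+1\}$ and $j'\in\{j,j+1\}$. By P1, $w_{j'}\le w_{t'}$, so $X_{tj}\le|\delta_t|+|\delta_j|$. The segment $I_j$ cannot lie strictly below $I_t$, since P1 would then give $r_j\le r_t$. The two segments therefore meet. Thus $Z_{tj}\le|\delta_t|+|\delta_j|$ and $|\bar z_t-\bar z_j|\le Z_{tj}/2$. The first term on the right of (15) is then at least $-\Gamma_{tj}$, and the second is at least $2\Gamma_{tj}$. This proves (15).

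Summing (15), and using the symmetry of $\pi$ and $\delta_\infty=0$, we get

$$\Gamma\le2\Lambda+4\sum_t|\delta_t|\min\{\hat X_t,\hat Z_t\}.$$

*Step 2: three times.* We have

$$X_{tj}Z_{tl}\le2\Gamma_{tj}+2\Gamma_{tl}+4\Gamma_{jl}.$$

This is immediate if $Z_{tj}\ge Z_{tl}/2$ or $X_{tl}\ge X_{tj}/2$. Otherwise, the triangle inequalities for $X$ and $Z$ give $X_{jl}\ge X_{tj}/2$ and $Z_{jl}\ge Z_{tl}/2$.

Multiply by $\pi_{tj}\pi_{tl}$ and sum. Since $\sum_j\pi_{tj}=2$ and $\pi*\pi\le8\pi$, we obtain $V\le40\Gamma$. Hence

$$V\le80\Lambda+160\sum_t|\delta_t|\min\{\hat X_t,\hat Z_t\}.\tag{16}$$

*Step 3: a bound on $\delta_t$.* Let $T_t=\sum_{j=t-Q}^{t-1}|Du_j|$. By P2, $\delta_{j+1}=a_j\delta_j+Du_j$. If $\delta_t>T_t$, backward induction gives

$$\delta_j\ge Dz_j\ge a_j\delta_j\ge\delta_t-\sum_{l=j}^{t-1}|Du_l|\ge\delta_t-T_t>0,\qquad t-Q\le j<t.$$

Thus $Z_{t,t-l}\ge l(\delta_t-T_t)$ for $1\le l\le Q$. For these $l$ we have $\pi_l\ge1/(12J)$, so $\hat Z_t\ge q(\delta_t-T_t)/24$. The case $\delta_t<-T_t$ is symmetric. In all cases,

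$$|\delta_t|\le T_t+24\hat Z_t/q.$$

To bound $T_t$, we split $u$ into low and high frequencies. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $G$ be the convolution with frequency response $\chi(J\theta)$, and let $H=I-G$.

The kernel of $G$ is $g_l=J^{-1}\check\chi(l/J)$, where the inverse Fourier transform $\check\chi$ is a Schwartz function. Hence $\sum_lg_l=1$ and $|g_l|\le C\pi_l$. The first and second differences of $g$ sum to zero and are bounded in modulus by $C\pi_l/J$.

Now $DGu=DGr+D^2Gz$. We may subtract the constant $r_t$ from $r$ and the constant $z_t$ from $z$ in this expression. This gives

$$|(DGu)_j|\le C(\hat X_t+\hat Z_t)/J,\qquad|j-t|\le J.$$

Since $Q/J=1/q$, it follows that

$$|\delta_t|\le\frac Cq(\hat X_t+\hat Z_t)+\xi_t,\qquad\xi_t=\sum_{j=t-Q}^{t-1}|(DHu)_j|,$$

where $\|\xi\|_2\le2Q\|Hu\|_2$. Insert this in (16), using $(x+y)\min\{x,y\}\le2xy$ and $\min\{x,y\}\le\sqrt{xy}$:

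$$V\le80\Lambda+\frac CqV+320Q\|Hu\|_2\sqrt V.$$

Fix $q$ so that $C/q\le1/4$. From now on, $Q$ and $J$ are absolute constants. Young's inequality gives

$$V\le160\Lambda+C\|Hu\|_2^2.\tag{17}$$

*Step 4: high frequencies of $z$.* Since $(Hx)_t=\sum_{j\in\mathbb Z}g_{t-j}(x_t-x_j)$, we have $|(Hr)_t|\le C\hat X_t$ and $|(HDz)_t|\le C\hat Z_t$. Pairing $HDz=Hu-Hr$ with $HDz$ therefore gives

$$\|HDz\|_2^2\le\|Hu\|_2^2+CV.$$

The frequency response of $H$ vanishes for $|\theta|\le1/J$. At all other frequencies, that of $D$ has modulus at least $1/(2J)$. So $\|Hz\|_2\le2J\|HDz\|_2$.

Finally, the index $\infty$ gives $\sum_t|r_t|Z_t\le V$. The left side of (14) is thus at most $CV+C\|Hu\|_2^2$, and (17) completes the proof. ∎

### C. Bounds for Finitely Supported Trajectories

*Lemma 3:* Let $(z_t,u_t,f_t)_{t\in\mathbb Z}$ be a finitely supported solution of (12), with every coordinate of $z_t$ in its interval. Put

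$$\tau=\frac{n\sqrt\kappa}{h},\qquad F=\sum_t\|f_t\|^2+\sup_{l\in\mathbb Z}\sum_t\|f_t\|\,\|z_{t+l}\|.$$

Then

a) $W:=\sum_t(|r_t|,Z_t)\le CF$;

b) $S:=\sum_t\|z_t\|^2\le C\tau F$.

*Proof:* a) Identity (13) was derived from a linear relation among $z$, $f$ and $r$. It therefore also holds for the differences between these sequences and their time shifts. In each case its left side sums to zero over $t$.

Sum (14) over all coordinates, with the weights of (8). By the preceding observation, $r$ can be replaced by $f$ in the sum of the terms $\Lambda$, so that sum is at most $5F$. Thus

$$W+\|Hz\|_2^2\le5C_1F+C_2\|Hu\|_2^2.$$

The operator $H$ commutes with time shifts, $A$ and $A^*$, so $\|Hu\|_2\le4h\|Hz\|_2+\sqrt F$. For $32C_2h^2\le1$, we get $W\le CF$.

b) The increment of $(z_t,Az_t)$ equals $(Dz_t,Az_{t+1}+A^*z_t)$. Substituting for $Dz_t$ and summing over $t$ gives

$$\sum_t\big(\|A^*z_t\|^2-\|Az_t\|^2\big)=\sum_t(f_t-r_t,Az_{t+1}+A^*z_t).$$

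Each $E_i$ is a contraction. With $\eta_{n+1}=0$, it follows that

$$\sum_t\Big[\sum_{i=2}^n(\eta_{i-1}-\eta_{i+1})\|z_t^{(i)}\|_\omega^2-\eta_2\|z_t^{(1)}\|_\omega^2\Big]\le4hF+\sum_{t,i}B_{i,t},\tag{18}$$

where $B_{i,t}=-\langle r_t^{(i)},E_iz_{t+1}^{(i-1)}+z_t^{(i+1)}\rangle$. We bound these terms level by level.

*Levels $2\le i<n$.* Suppose the friction at node $v$ is positive. Then the new value of that coordinate is the upper endpoint $\zeta$ of its interval, and $0\le\zeta\le Z_t$.

If the coordinate is a budget, **b.2** gives $\zeta=(\overline y_v-y_v^*)/\omega_v\ge(p^*-\underline p_v)/\sqrt\kappa$. Both adjacent prices lie in $P_v$, so their errors are at least $-\sqrt\kappa\,\zeta$.

If the coordinate is a price, then $\zeta=\overline p_v-p^*$. Both $y_v$ and the sum of the children's budgets lie in $Y_v$. By **b.3**, their errors divided by $\omega_v$ are at least $-\sqrt\kappa\,\zeta$.

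Negative friction is symmetric. Therefore

$$B_{i,t}\le2\sqrt\kappa\,\langle|r_t^{(i)}|,Z_t^{(i)}\rangle.$$

*Level $n$.* The friction lies between zero and $u_t^{(n)}=(Az_{t+1})^{(n)}+f_t^{(n)}$. If its sign is opposite to that of $(Az_{t+1})^{(n)}$, its modulus is thus at most $|f_t^{(n)}|$. Hence $B_{n,t}\le2h\|f_t\|\|z_{t+1}\|$.

*Level 1.* The friction is a mean of values of $\varphi_o$ on the segment from $z_t$ to $z_{t+1}$. This segment has distance $Z_t-|Dz_t|$ from zero. So, in each level-1 coordinate, **b.2** gives

$$\frac{2h}{\sqrt\kappa}\,(Z_t-|Dz_t|)\le|r_t|\le2h\sqrt\kappa\,Z_t.$$

The upper bound and Young's inequality yield

$$B_{1,t}\le\tfrac h4\|z_t^{(2)}\|_\omega^2+2\sqrt\kappa\,\langle|r_t^{(1)}|,Z_t^{(1)}\rangle.$$

The lower bound and $|Dz_t|\le|r_t|+|u_t|$ yield

$$Z_t^{(1)}\le\frac{\sqrt\kappa}h|r_t^{(1)}|+2h|z_t^{(2)}|+|f_t^{(1)}|.$$

Multiplying by $Z_t^{(1)}$ and using Young's inequality again, we find

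$$\|z_t^{(1)}\|_\omega^2\le\frac{2\sqrt\kappa}h\langle|r_t^{(1)}|,Z_t^{(1)}\rangle+4h^2\|z_t^{(2)}\|_\omega^2+2\langle|f_t^{(1)}|,Z_t^{(1)}\rangle.\tag{19}$$

Add $2h$ times (19), summed over $t$, to (18). Using $\eta_i\le2h$, $Z_t\le|z_t|+|z_{t+1}|$ and $8h^2\le1/4$, we obtain

$$\sum_t\Big[h\|z_t^{(1)}\|_\omega^2+\frac h2\|z_t^{(2)}\|_\omega^2+\sum_{i=3}^n(\eta_{i-1}-\eta_{i+1})\|z_t^{(i)}\|_\omega^2\Big]\le Ch(\sqrt\kappa\,W+F).$$

The coefficient of each level $i$ is at least $h^2/(n\eta_i)$. For $i=1,2$ this follows from $n\ge3$. For $i\ge3$ it follows from $\sqrt x\,(\sqrt{x+1}-\sqrt{x-1})\ge1$ with $x=n+1-i$. The left side is therefore at least $h^2S/n$, and a) gives b). ∎

### D. Proof of Theorems 1 and 2

Let $(z_t)_{t\ge0}$ be a run of the algorithm. Since the intervals are compact, $B=\sup_t\|z_t\|$ is finite.

By (12) and Lemma 1, $\|u_t\|\le14h(\|z_t\|+\|z_{t+1}\|)$. Also $|z_{t+1}|\le|z_t|+|u_t|$, so $\|z_{t+1}\|\le2\|z_t\|$. At level 1, P2 gives $|\varphi_o(z_{t+1})|\le|u_t|+|Dz_t|$. The vector of these values thus has norm at most $C\|z_t\|$.

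*Truncation.* Fix $T\ge2$. Keep $z_1,\dots,z_T$ and the transitions between them, and replace all other states by zero. We need inputs for the two new transitions $0\to z_1$ and $z_T\to0$. All remaining inputs are zero.

At levels $i\ge2$, take the input equal to the displacement. At level 1, a suitable input exists by continuity, because $\varphi_o$ is bounded. It differs from the displacement by at most $|\varphi_o(z_1)|$ or $|\varphi_o(z_T)|$, respectively. Define the two new disturbances by (12). Their norms sum to at most $C(\|z_0\|+\|z_{T-1}\|)$, where $z_0$ is the original initial error.

Lemma 3 applies to this truncated trajectory. With $\phi^2=\sum_{t=1}^{T-1}\|f_t\|^2$, we have

$$F\le CB(\|z_0\|+\|z_{T-1}\|)+\phi^2+\phi\sqrt S.$$

In Theorem 1, $\phi=0$. In Theorem 2, $h^2\tau=c$, and the relation $Dz_t=u_t-r_t$ implies $|Dz_t|^2\le|u_t|^2+2|r_t|Z_t$. Lemmas 1 and 3 then give

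$$\phi^2\le Ch^2(h^2S+W)\le Ch^2F,\qquad\phi\sqrt S\le Ch\sqrt\tau\,F=C\sqrt c\,F.$$

For small $c$, these two terms sum to at most $F/2$. In both theorems, therefore,

$$F\le CB(\|z_0\|+\|z_{T-1}\|).\tag{20}$$

*Exponential decay.* By (20) and Lemma 3b, $\sum_{t=1}^T\|z_t\|^2\le C\tau B^2$ for every $T$. Hence $z_T\to0$. Summing (13) along the truncated trajectory gives

$$\tfrac12\|z_t\|^2\le2F+2W\le CF,\qquad1\le t\le T.$$

Letting $T\to\infty$ in (20), we obtain $B^2\le CB\|z_0\|$. Consequently,

$$\sup_t\|z_t\|\le C\|z_0\|,\qquad\sum_{t\ge1}\|z_t\|^2\le C\tau\|z_0\|^2.$$

Both estimates hold with any round taken as the initial one. Thus

$$T\|z_T\|^2\le C\sum_{t=1}^T\|z_t\|^2\le C\tau\|z_0\|^2.$$

The error is therefore halved every $\lceil4C\tau\rceil$ rounds, and it grows by at most a constant factor in between. This proves $\|z_t\|\le Ce^{-t/(C\tau)}\|z_0\|$.

Finally, $\tau=(n/c)\max\{\sqrt\kappa,\kappa/k\}$ in Theorem 1 and $\tau=n^2\kappa/c$ in Theorem 2. Since $n<2L$, (9) and (10) follow. ∎

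## References

[1] N. Karakoç, A. Scaglione, A. Nedić, and M. Reisslein, "Multi-layer decomposition of network utility maximization problems," *IEEE/ACM Trans. Netw.*, 2020, doi: 10.1109/TNET.2020.3003925.

[2] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, no. 3, pp. 237–252, 1998.

[3] S. H. Low and D. E. Lapsley, "Optimization flow control. I. Basic algorithm and convergence," *IEEE/ACM Trans. Netw.*, vol. 7, no. 6, pp. 861–874, 1999.

[4] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[5] B. Nguyen, S. Wei, and T. X. Nghiem, "Communication-efficient ADMM over hierarchical networks," arXiv:2609.09361, 2026.

[6] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," in *Proc. ICML*, 2022.

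[7] A. Sadiev, D. Kovalev, and P. Richtárik, "Communication acceleration of local gradient methods via an accelerated primal-dual algorithm with inexact prox," in *Proc. NeurIPS*, 2022.

[8] J. Lee, H. Cho, and C. Yun, "Fundamental benefit of alternating updates in minimax optimization," arXiv:2402.10475, 2024.

[9] J. P. Bailey, G. Gidel, and G. Piliouras, "Finite regret and cycles with fixed step-size via alternating gradient descent-ascent," in *Proc. COLT*, 2020.

[10] T. Nan, G. Iyengar, C. Kroer, and S. Das Gupta, "AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games," arXiv:2609.32995, 2026.

[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

[12] S. Ervedoza, A. Marica, and E. Zuazua, "Numerical meshes ensuring uniform observability of one-dimensional waves: Construction and analysis," *IMA J. Numer. Anal.*, vol. 36, no. 2, pp. 503–542, 2016.

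[13] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, no. 950, 2009.

[14] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, pp. 610–616, 1970.
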